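# Time–Memory Lower Bounds for Online Learning over Smooth Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Levy and Krause (2019) learn online over a smooth set without projections, at the price of a curvature factor $\mu D$ in the regret. For a constraint $\|Ax\|^2\le1$ in dimension $d$, their method stores $O(d)$ numbers and uses $\tilde O(d^2T)$ operations over $T$ rounds. We show that, with comparable memory, one cannot both remove the curvature factor and reduce this cost by more than logarithmic factors.

We work in their protocol: moves must be feasible, and the adversary sees each move before choosing the loss. Suppose a player keeps $S$ bits between rounds, where $d\log_2(dT)\le S\le cd^2$ for a small constant $c$. If it has regret $O(\sqrt T)$ on ellipsoids of constant diameter with $\mu D\le T$, then on some such ellipsoid it reads $\Omega(Td^3/S)$ entries of $A$ in expectation. It also consults the constraint in $\Omega(T)$ different rounds, whatever oracle it has. We give the tradeoff for general regret and curvature, and extend it to strongly convex losses. The bounds are unconditional. They come from an adversary that makes any low-regret player compute matrix–vector products on demand.

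## 1 Introduction

A gradient step of Online Gradient Descent (OGD; Zinkevich, 2003) takes $O(d)$ operations. The remaining work goes into staying inside the decision set, and we ask how small that work can be. Following Levy and Krause (2019), we consider sets

$$\mathcal K=\{x\in\mathbb R^d:\ h(x)\le0\},\tag{1}$$

with $h$ smooth and convex. Their main application, and ours, is the quadratic constraint $h(x)=\|Ax\|^2-1$.

One way to handle this constraint is to factorize $A$ and project in every round. This gives regret $O(\sqrt T)$ for convex losses and $O(\log T)$ for strongly convex losses, whatever the shape of the ellipsoid. It stores $d^2$ numbers and takes $\tilde O(d^3+d^2T)$ operations.

Another way is the approximate projection FAstProj of Levy and Krause. It needs no factorization, stores $O(d)$ numbers, and evaluates $h$ and $\nabla h$ only $O(\log T)$ times per round. Both regret bounds are then multiplied by $1+\mu D$, where $\mu$ is the curvature of $\mathcal K$ and $D$ is its diameter.

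Both methods pay about $d^2$ in every round, and it is not obvious that this is needed. The set never changes, and $d$ gradient calls determine it. A player can also move cheaply among points it already knows to be feasible. So a lower bound cannot come from counting moves, or from counting the oracle calls of a player with unlimited memory.

**Contribution:** Consider a feasible player with regret $R$ and with $S$ bits of memory, where $d\log_2(dT)\le S\le cd^2$. The sets have constant diameter and $\mu D\le\kappa$, and the loss gradients are bounded by a constant. We show that some game contains, in expectation, $\Omega(N)$ disjoint time intervals in each of which the player reads $\Omega(d^3/S)$ entries of $A$. Up to a constant factor and rounding down, $N$ is as follows.

| Sets | Losses | $N$ |
|---|---|---|
| ellipsoids | linear, $R\ge\sqrt T$ | $\min\{\kappa,\ (T/R)^2\}$ |
| ellipsoids | strongly convex, $R\ge1$ | $\min\{\kappa,\ T/R\}$ |
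| rounded discs (Section 2) | linear, $R\ge\sqrt T$ | $\min\{\kappa T/R,\ (T/R)^2\}$ |

The horizon may be exponential in $d$. For triangular $A$, nearly linear memory and $\kappa\ge(T/R)^2$, the first row is tight up to logarithmic factors. We also deduce that, with nearly linear memory, the worst-case cost of one FAstProj call is nearly optimal even at constant curvature.

Our main tool, which we call Probe, is a converse to the method of Levy and Krause. They turn matrix–vector products into a low-regret player. Probe turns any player with regret $R$ on a sufficiently curved ellipsoid into $\Omega((T/R)^2)$ adaptively chosen matrix–vector products, or linear system solves. This reduction needs no memory bound.

Throughout, the adversary sees the current move. For deterministic players this is equivalent to a worst-case loss sequence fixed in advance. We claim nothing about randomized players whose current move is hidden.

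**Related work:** Later algorithms that use few constraint queries include Garber and Kretzu (2022), Mhammedi (2025), and Hutchinson and Alizadeh (2025). Usmanova et al. (2021) compute accurate projections onto smooth constraints.

Sinha (2026), Weibel et al. (2026) and Aggarwal (2026) prove regret lower bounds for players restricted to a linear optimization oracle. Those bounds are specific to that oracle and are worst case over the dimension. Hazan and Koren (2016) prove time lower bounds for the experts problem with an optimization oracle. Offline, Braverman et al. (2020) show that quadratic problems can require $\Omega(d)$ gradient calls. Marsden et al. (2022) and Blanchard (2024) prove memory–query tradeoffs for nonsmooth problems. We know of no earlier lower bound on the work a player must keep doing on an explicitly given quadratic constraint.

The closest result is that of Chen et al. (2020): a player that changes its move fewer than $N$ times has regret $\Omega(T/\sqrt N)$. Their adversary builds on Abernethy et al. (2008), and Probe borrows its two sign conditions. Our player may move in every round, and the new step is to extract a prescribed computation from those moves.

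Our counting step follows Chakraborty et al. (2018). They prove a $\tilde\Omega(d^3/S)$ bound for exact Boolean and $\mathbb F_2$ matrix–vector products by running many queries from one memory state. We prove the approximate real version that we need. Iterative refinement in such reductions was used by Jiang et al. (2023).

## 2 Setting and Preliminaries

**Notation:** $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices. We write $(s)_+=\max\{s,0\}$, and fix the constants $\varepsilon=2^{-9}$ and $a=\varepsilon^2/64$.

**Online Learning:** In round $t=1,\dots,T$, the player picks $x_t\in\mathcal K$. The adversary sees $x_t$, picks a convex loss $f_t$, and reveals it. The regret is

$$\mathrm{Regret}_T=\sum_{t=1}^Tf_t(x_t)-\min_{x\in\mathcal K}\sum_{t=1}^Tf_t(x).$$

The player may randomize, but its moves must always be feasible. It *has regret $R$* if $\mathbb E\,\mathrm{Regret}_T\le R$ against every adversary.

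**Smooth sets:** If $h$ is $\beta_h$-smooth, the Global Curvature of Levy and Krause is $\mu=\max_{x\in\partial\mathcal K}\beta_h/\|\nabla h(x)\|$. We use constraints

$$h(x)=\operatorname{dist}(Ax,\mathcal C)^2-1,$$

where $A$ is invertible and the player knows $\mathcal C$. If $\mathcal C=\{0\}$, then $\mathcal K$ is an *ellipsoid*. If $\mathcal C$ is the unit ball of a coordinate subspace, we call $\mathcal K$ a *rounded disc*. In both cases $h$ and $\nabla h$ cost $O(d^2)$ operations.

All sets below have $2\le D\le8$, and all loss gradients have norm at most $G=10$ on $\mathcal K$. We study three settings:

- **(E)** Ellipsoids and linear losses, with $R\ge\sqrt T$.
- **(SC)** Ellipsoids and 1-strongly convex losses, with $R\ge1$.
- **(RD)** Rounded discs and linear losses, with $R\ge\sqrt T$.

**Memory and reads:** A player *with $S$ bits* carries at most $S$ bits from one round to the next. Its initial memory may be any function of $A$, so preprocessing is free. Within a round it may read entries of $A$ adaptively, and may use unlimited time and space. It knows $t$ and all parameters, and has free access to a random tape independent of $A$. We charge only for reads, so our bounds also apply to running time.

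**Preliminaries:** Write $x=(w,z,y)\in\mathbb R^n\times\mathbb R^{n'}\times\mathbb R$, with $d=n+n'+1$. Take $\rho\ge1$, $r\in\{0,1\}$, and matrices $M\in\mathbb R^{n'\times n}$ and $B\in\mathbb R^{n'\times n'}$ with $\|M\|\le1$ and $\|B^{-1}\|\le1$. Define

$$h(x)=(\|w\|-r)_+^2+\rho^2\|Bz-Mw\|^2+y^2-1,\qquad L=B^{-1}M.\tag{2}$$

Here $Ax=(w,\rho(Bz-Mw),y)$. The set is an ellipsoid for $r=0$ and a rounded disc for $r=1$. The next lemma says that every feasible point contains an approximate product with $L$.

**Lemma 2.1.** *For the set (2), every $x\in\mathcal K$ satisfies $\|w\|\le2$, $|y|\le1$ and*

$$\|z-Lw\|\le\sqrt{2(1-y)}/\rho.\tag{3}$$

*Moreover, $2\le D\le8$. If $B=I$, then $A$ is lower triangular and $\mu D\le200\rho^2$.*

*Proof.* The bounds on $w$ and $y$ are immediate. We have $\rho^2\|z-Lw\|^2\le1-y^2\le2(1-y)$, which gives (3) and $\|z\|\le3$. Hence $\|x\|<4$. Since $(0,0,\pm1)\in\mathcal K$, we get $2\le D\le8$.

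For $B=I$, the matrix $A$ is triangular by inspection, and $h$ is convex and $(2+4\rho^2)$-smooth. At a boundary point, convexity gives $-1=h(0)\ge-\nabla h(x)\cdot x$, so $\|\nabla h(x)\|\ge1/4$. Thus $\mu\le24\rho^2$. □

## 3 Extracting Products from a Player

This section describes an adversary that is given a unit vector $v$ and obtains $Lv$ from the player. The adversary never looks at $M$ or $B$.

**Algorithm description:** In each round the adversary chooses a vector $g_t\in\mathbb R^n$ with $\|g_t\|\le1$, and plays the loss in the table below. Here $N$ is the number of calls to Probe, and $x^\circ=(0,0,1)$. All three losses have gradients of norm at most 10 on $\mathcal K$, provided $\gamma\le1$.

| Setting | $f_t(x)$ | $\Lambda$ | $\delta$ | $\gamma$ |
|---|---|---|---|---|
| (E) | $-g_t\cdot w$ | $6\sqrt N/a$ | $2$ | $1$ |
| (SC) | $\frac12\lVert x-x^\circ\rVert^2+1-y-g_t\cdot w$ | $60N/a^2$ | $a^2/(5N)$ | $1$ |
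| (RD) | $1-y-\gamma\,g_t\cdot w$ | $6\sqrt N/a$ | $12R/T$ | $\Lambda R/T$ |

Call round $t$ *active* if $1-y_t\le\delta$. Put $b=4aT/N$ and $\xi=\varepsilon^2/(2nT^2)$. The adversary makes $N$ consecutive calls to Algorithm 1, and plays $g_t=0$ afterwards. A call that is not completed by round $T$ gives no answer.

> **Algorithm 1: Probe**
>
> **Input:** a unit vector $v\in\mathbb R^n$.
>
> Let $\theta$ be the sum of all $g_t$ played before this call, and set $\Delta=0$.
>
> **For** $\sigma=+1$ and then $\sigma=-1$, repeat the following steps, using one round per repetition:
>
> 1. Receive $x_t=(w_t,z_t,y_t)$. If the round is inactive, play $g_t=0$ and skip steps 2–4.
> 2. Choose $\alpha\in[0,\Lambda]$ and $\lambda\ge0$ to minimize the norm of $p=\sigma v-\alpha w_t+\lambda\theta$. Break ties by a fixed rule.
> 3. If $\|p\|\le\varepsilon$, record $(x_\sigma,\alpha_\sigma,\lambda_\sigma)=(x_t,\alpha,\lambda)$, play $g_t=0$, and end the repetitions for this $\sigma$.
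> 4. Otherwise, round each coordinate of $p$ toward zero to a multiple of $\xi$. Play the result as $g_t$ and add it to $\Delta$. If $\sigma v\cdot\Delta\ge b$, **return FAIL**.
>
> Choose $\pi\in[0,1]$ with $\pi\lambda_+=(1-\pi)\lambda_-$.
>
> **Answer:** $(\hat w,\hat z,\hat y)=\pi\alpha_+x_+-(1-\pi)\alpha_-x_-$.

To see the idea, suppose the adversary keeps $g_t\cdot w_t\le0$ and $g_t\cdot\theta\ge0$. The player then gains nothing, so low regret forces the sum of the $g_t$ to stay short. Probe also tries to align every $g_t$ with $v$, which would make that sum long.

The player can prevent this only by choosing $w_t$ so that $v$ is nearly a nonnegative combination of $w_t$ and $-\theta$. Once it has done so for both $v$ and $-v$, we can eliminate $\theta$. This expresses $v$ through two feasible moves, whose $z$-coordinates reveal $Lv$.

**Theorem 3.1.** *Suppose a player has regret $R$ on the set (2). Let $N\ge1$ be an integer with $N\le\frac{a^2}{60}(T/R)^2$ in settings (E) and (RD), or $N\le\frac{a^2}{60}(T/R)$ in setting (SC). For any adaptively chosen unit inputs, the expected number of calls that give an answer is at least $N/2$. Every answer satisfies*

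$$\|\hat w-v\|\le\varepsilon,\qquad\|\hat z-L\hat w\|\le\nu,$$

*where $\nu=\frac{40}{a\rho}\sqrt N$ in (E) and (SC), and $\nu=\frac{40}{a\rho}\sqrt{NR/T}$ in (RD).*

**Efficient implementation:** Step 2 is a least-squares problem in two variables with interval constraints. Probe therefore takes $O(d)$ arithmetic operations per round.

### 3.1 Proof of Theorem 3.1

The assumptions on $N$ and $R$ give, in all three settings,

$$\Lambda\le T/R\le T,\qquad\gamma\le1,\qquad R\le\gamma T/\Lambda,\qquad b\ge1.\tag{4}$$

Let $\Theta=\sum_{t=1}^Tg_t$. The main step is a statement about every run of the game.

**Lemma 3.1.** *In every run, $\sum_tg_t\cdot w_t\le T/\Lambda$. If fewer than $3N/4$ calls give an answer, then either more than $T/2$ rounds are inactive, or $\|\Theta\|\ge aT/\sqrt N$.*

*Proof of Theorem 3.1.* We first check accuracy. Let $p_+$ and $p_-$ be the residuals in the two recorded rounds of a call. The choice of $\pi$ cancels $\theta$, so

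$$v-\hat w=\pi p_+-(1-\pi)p_-.$$

Hence $\|v-\hat w\|\le\varepsilon$. Both recorded rounds are active, and $\pi\alpha_++(1-\pi)\alpha_-\le\Lambda$. By (3) and the table,

$$\|\hat z-L\hat w\|\le\Lambda\sqrt{2\delta}/\rho\le\nu.$$

To count the answers, we find in each setting a quantity $Z\ge0$ with

$$\mathrm{Regret}_T\ge Z-\gamma\sum_tg_t\cdot w_t\ge Z-\gamma T/\Lambda.\tag{5}$$

Let $u$ be a unit vector with $u\cdot\Theta=\|\Theta\|$.

- In (E), compare with $(u,Lu,0)\in\mathcal K$. This gives $Z=\|\Theta\|$.
- In (RD), compare with $(u,Lu,1)\in\mathcal K$. This gives $Z=\gamma\|\Theta\|+\sum_t(1-y_t)$.
- In (SC), put $w=\Theta/(5T)$ and compare with $(w,Lw,1-\|w\|^2)$. This point is feasible because $\|w\|\le1$. Its total loss is at most $\frac52T\|w\|^2-\Theta\cdot w=-\|\Theta\|^2/(10T)$. This gives $Z=\|\Theta\|^2/(10T)+\sum_t(1-y_t)$.

Suppose fewer than $3N/4$ calls answer, and apply Lemma 3.1. If $\|\Theta\|\ge aT/\sqrt N$, the table gives $Z\ge6\gamma T/\Lambda$ in each setting. Otherwise more than $T/2$ rounds are inactive. This cannot happen in (E), and in the other two settings it gives $Z\ge\delta T/2=6\gamma T/\Lambda$.

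By (4) and (5), $\mathbb EZ\le2\gamma T/\Lambda$. Markov's inequality shows that at least $3N/4$ calls answer with probability at least $2/3$. The expected number of answers is therefore at least $N/2$. □

#### 3.1.1 Proof of Lemma 3.1

In step 2, the point $\sigma v-p$ is the projection of $\sigma v$ onto the closed convex set

$$P=\{\alpha w_t-\lambda\theta:\ 0\le\alpha\le\Lambda,\ \lambda\ge0\}.$$

The optimality condition for this projection gives, for all $q\in P$,

$$p\cdot q\ \le\ \sigma p\cdot v-\|p\|^2\ \le\ \|p\|-\|p\|^2\ \le\ 1/4.$$

Take $q=0$, then $q=\Lambda w_t$, and then $q=-\lambda\theta$ with $\lambda\to\infty$. We obtain

$$\|p\|\le1,\qquad\sigma p\cdot v\ge\|p\|^2,\qquad p\cdot w_t\le\frac1{4\Lambda},\qquad p\cdot\theta\ge0.$$

Rounding does not increase the norm, and it moves $p$ by at most $\varepsilon^2/(2T^2)$. Also $\|w_t\|\le2$, $\|\theta\|\le T$ and $\Lambda\le T$. Every vector played in step 4 therefore satisfies

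$$\sigma g_t\cdot v\ge\frac{\varepsilon^2}2,\qquad g_t\cdot w_t\le\frac1\Lambda,\qquad g_t\cdot\theta\ge-\frac{\varepsilon^2}{2T}.\tag{6}$$

All other $g_t$ are zero, so the first claim follows.

Next we bound the length of a call. While $\sigma=+1$, the quantity $v\cdot\Delta$ starts at 0 and rises by at least $\varepsilon^2/2$ in each execution of step 4. The call fails if it reaches $b$. This half therefore uses at most $2b/\varepsilon^2+1$ active rounds. The second half starts below $b$ and fails on reaching $-b$, so it uses at most $4b/\varepsilon^2+1$ active rounds. In total a call uses at most $8b/\varepsilon^2=T/(2N)$ active rounds.

Now suppose that at least $T/2$ rounds are active and that fewer than $3N/4$ calls answer. Then all $N$ calls finish, and $F>N/4$ of them fail. A failed call ends with $\|\Delta\|\ge b$. Expanding the square one call at a time and using (6),

$$\|\Theta\|^2=\sum_{\text{calls}}\big(\|\Delta\|^2+2\theta\cdot\Delta\big)\ge Fb^2-\varepsilon^2\ge\frac{Fb^2}2\ge\frac{Nb^2}8\ge\frac{a^2T^2}N.\qquad\square$$

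## 4 Lower Bounds

A player with little memory cannot supply the products of Section 3 without returning to $A$. This section makes that precise.

### 4.1 Time–Memory Tradeoffs

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Let $\kappa\ge200$ and $d\log_2(dT)\le S\le cd^2$. Define*

$$N=\begin{cases}\lfloor c\min\{\kappa,\ (T/R)^2\}\rfloor&\text{in (E)},\\ \lfloor c\min\{\kappa,\ T/R\}\rfloor&\text{in (SC)},\\ \lfloor c\min\{\kappa T/R,\ (T/R)^2\}\rfloor&\text{in (RD)}.\end{cases}$$

*Suppose a player with $S$ bits has regret $R$ on every set of the setting with $\mu D\le\kappa$ and $A$ lower triangular. Then, for some such set and some deterministic adversary, the game contains in expectation at least $N/8$ disjoint intervals of rounds, in each of which the player reads at least $cd^3/S$ entries of $A$.*

**Running time:** With $S=\Theta(d\log(dT))$, the expected number of reads is $\Omega(Nd^2/\log(dT))$. Take $\kappa=T$. Then regret $O(\sqrt T)$ for linear losses needs $\tilde\Omega(d^2T)$ reads, and so does regret $O(\log T)$ for strongly convex losses.

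More generally, suppose the regret is $O((\mu D)^p\sqrt T)$ on all ellipsoids, for a fixed $p\ge0$. Taking $\kappa=T^{1/(1+2p)}$ shows that $\tilde\Omega(d^2T^{1/(1+2p)})$ reads are needed.

**Arbitrary oracles:** Any oracle whose answers are determined by $A$ and the query can be simulated by reading all of $A$ within the round. This includes value, gradient, separation, linear optimization and exact projection oracles. Hence, for every $S$ in the stated range, the player calls its oracle in at least $N/8$ different rounds in expectation.

For regret $O(\sqrt T)$, this is $\Omega(T)$ rounds on ellipsoids with $\kappa=T$, and also on rounded discs with $\kappa=\sqrt T$. On rounded discs of constant curvature it is $\Omega(\sqrt T)$ rounds.

The limit $S\le cd^2$ has the right order. Our hard sets are described by $d^2$ bits, and a player that stores those bits never needs to read again.

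### 4.2 Applications: Quadratic Constraints

Standard mini-batching, as in Chen et al. (2020), matches the bound for (E) when the curvature is large.

**Proposition 4.1.** *Consider an ellipsoid with $A$ triangular and $\mu D\le\kappa$, and convex losses. For every integer $1\le m\le T$, regret $O(T/\sqrt m)$ is attainable with $O(d\log(d\kappa T))$ bits, $O(d^2m)$ reads, and $O(d^2m+dT)$ arithmetic operations.*

Suppose that $(T/R)^2\le\kappa\le\mathrm{poly}(dT)$, and that $T/R$, $R/\sqrt T$ and $d/\log(dT)$ exceed suitable constants. Then, for triangular ellipsoids and nearly linear memory, the optimal number of reads is $\tilde\Theta(d^2T^2/R^2)$.

Next we consider FAstProj itself. Given $x\in\mathcal K$ and $\|v\|\le1/(2\mu)$, Theorem 3.1 of Levy and Krause provides a point $x^+\in\mathcal K$ with

$$\|x^+-u\|\le\|x+v-u\|+\mu\|v\|^2\qquad\text{for all }u\in\mathcal K.\tag{7}$$

**Corollary 4.1.** *There are absolute constants $\kappa_0,c'>0$ such that the following holds for $d\ge2$ and $d\log_2d\le S\le c'd^2$. Suppose a deterministic procedure guarantees (7) on all ellipsoids with $\mu D\le\kappa_0$. Suppose it keeps $S$ bits between calls, after arbitrary preprocessing, and each output has at most $S$ bits. Then some call reads $\Omega(d^3/S)$ entries of $A$.*

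Finally, Theorem 3.1 has a consequence for players with unlimited memory.

**Corollary 4.2.** *Let $0<\zeta<1/2$, and consider the ellipsoid (2) with $\rho=160\sqrt T/(a\zeta)$. Suppose a player has regret $R$ on it in setting (E), and uses at most $W$ operations per game after a deterministic preprocessing. Assume $N=\lfloor a^2(T/R)^2/60\rfloor\ge1$. Then, after the same preprocessing, we can answer $q$ unit vectors $v$, arriving one at a time, with $B^{-1}Mv$ up to error $\zeta$. The expected number of operations is*

$$O\Big((W+dT)\Big(1+\frac{q\log(1/\zeta)}N\Big)\Big).$$

For $R=O(\sqrt T)$, each vector costs $O(\log(1/\zeta))$ rounds of play, amortized. With $B=I$, the task is online matrix–vector multiplication (Henzinger et al., 2015) over the reals.

With $M=I$, the task is to solve $Bz=v$, and $A$ has only $O(d)$ more nonzero entries than $B$. Suppose the factor $\mu D$ could be removed from the regret at a cost of polylogarithmically many products with $A$ and $A^\top$ per round, plus nearly linear overhead. Then arbitrary sparse linear systems could be solved in nearly linear amortized time per right-hand side, whatever their condition number. We know of no such solver.

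### 4.3 Proof of Theorem 4.1

We first show that few reads rarely suffice to estimate many products with a random sign matrix.

Let $n\ge2^{12}$ and $4\le k\le n$ be powers of two. Split the $n$ coordinates into $k$ blocks of length $\ell=n/k$. Let $v_j$ be the indicator vector of block $j$, divided by $\sqrt\ell$.

**Lemma 4.1.** *Let $X$ be uniform in $\{\pm1\}^{n\times n}$. Fix $k$ decision trees, where tree $j$ reads at most $\tau=n^2/(16k)$ entries of $X$ and outputs $Y_j\in\mathbb R^n$. Call $j$ solved if $\|Y_j-Xv_j\|\le\sqrt n/32$. Then at least $k/4$ indices are solved with probability at most $e^{-nk/1000}$.*

*Proof.* Run all the trees and condition on everything they read. The outputs are now fixed, and the unread entries are independent uniform signs.

A *segment* is the part of a row $i$ that lies in a block $j$. It determines $(Xv_j)_i$. Call a segment *hidden* if at least half of its entries are unread. At most $n^2/16$ entries were read, so at most $nk/8$ segments are not hidden.

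For a hidden segment, the error $(Xv_j-Y_j)_i$ has the form $U-s$. Here $s$ is fixed, and $U$ is a sum of at least $\ell/2$ independent signs, divided by $\sqrt\ell$. We claim that

$$\Pr(|U-s|\ge1/4)\ge1/12.\tag{8}$$

If $|s|>1/4$, this follows from the symmetry of $U$. Otherwise, use $\mathbb EU^2\ge1/2$ and $\mathbb EU^4\le3(\mathbb EU^2)^2$. The Paley–Zygmund inequality gives $\Pr(|U|\ge1/2)\ge1/12$, and (8) follows. The events in (8) are independent across segments.

Fix a set $J$ of $k/4$ indices. At least $nk/8$ of its $nk/4$ segments are hidden. So the number of its errors of magnitude at least $1/4$ dominates a binomial variable with mean $nk/96$.

If every index in $J$ is solved, the total squared error on $J$ is at most $nk/4096$. Then at most $nk/256$ errors have magnitude at least $1/4$. This is less than half the mean, so by Chernoff's bound it has probability at most $e^{-nk/768}$. A union bound over at most $2^k$ sets $J$ completes the proof, since $n\ge2^{12}$. □

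*Proof of Theorem 4.1.* We may assume $N\ge1$. The assumption on $S$ then forces $d\ge1/c$, so we may take $d$ to be large.

**The instance.** Let $n$ be the largest power of two with $2n+1\le d$, so that $n\ge d/5$. Let $k$ be the least power of two with $k\ge4000S/n$. For small $c$ we have $4\le k\le8000S/n\le n$.

Call $X\in\{\pm1\}^{n\times n}$ *admissible* if $\|X\|\le8\sqrt n$. The unit sphere has a $1/4$-net of size at most $9^n$, and $\|X\|\le2\max u^\top Xv$ over pairs from this net. By Hoeffding's inequality, a uniform $X$ is admissible with probability at least $1-81^ne^{-8n}\ge1/2$.

Draw $X$ uniformly among the admissible matrices. Use the set (2) with $B=I$, $\rho^2=\kappa/200$, and $M=X/(8\sqrt n)$ padded with zero rows. By Lemma 2.1, the player's guarantee applies to this set.

**The adversary.** Make $N$ calls to Probe, each on a vector $v_j$ with a fresh uniform index $j$. For small $c$, Theorem 3.1 applies and gives $\nu\le\varepsilon$. So at least $N/2$ calls answer in expectation, and every answer has $\|\hat z-Mv_j\|\le2\varepsilon$.

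Let $Y$ consist of the first $n$ coordinates of $8\sqrt n\,\hat z$. Then

$$\|Y-Xv_j\|\le16\varepsilon\sqrt n=\sqrt n/32.\tag{9}$$

**Configurations.** The *configuration* at the start of a call consists of the round number, the player's memory, and $\theta$. The coordinates of $\theta$ are multiples of $\xi$ in $[-T,T]$. This is the purpose of rounding in Probe: it limits how much information the player can store in the adversary. The number of configurations is at most

$$T\cdot2^S\cdot(2T/\xi+1)^n\le T\cdot2^S\cdot(dT)^{3n}\le2^{4S}.$$

Fix the player's random tape $\omega$ and any configuration, reachable or not. For each $j$, simulate the call Probe$(v_j)$ from this configuration. Output $Y$ if the call answers within $\tau$ reads, and output 0 otherwise. Probe does not look at $X$, and each entry of $A$ depends on at most one entry of $X$. These simulations are therefore $k$ decision trees of the kind in Lemma 4.1.

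Call $(X,\omega)$ *hard* if every configuration solves fewer than $k/4$ indices. For fixed $\omega$ and uniform $X$, the pair fails to be hard with probability at most

$$2^{4S}e^{-nk/1000}\le(2/e)^{4S}\le1/16.$$

After conditioning on admissibility, this probability is at most $1/8$.

**Counting expensive calls.** Say that a call is *cheap* if it answers and the player makes at most $\tau$ reads during it. By (9), the index of a cheap call is solved by its starting configuration.

Given a hard pair $(X,\omega)$ and the earlier indices, the starting configuration is fixed and the new index is uniform. The call is therefore cheap with probability at most $1/4$. Overall, the expected number of cheap calls is at most $N/4+N/8$.

It follows that, in expectation, at least $N/2-3N/8=N/8$ calls contain more than $\tau$ reads. Calls occupy disjoint intervals of rounds, and

$$\tau=\frac{n^2}{16k}\ge\frac{n^3}{128000\,S}\ge\frac{cd^3}S.$$

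By averaging, we can fix $X$ and the sequence of indices so that the bound still holds in expectation over $\omega$. □

### 4.4 Proofs of the Applications

*Proof of Proposition 4.1.* The variable $u=Ax$ ranges over the unit ball. Since $\|A^{-1}\|=D/2$, the loss gradients with respect to $u$ have norm $O(1)$.

Group the rounds into at most $m$ batches of length at most $\lceil T/m\rceil$. Run projected OGD on the ball, using the summed gradient of each batch. Its regret is $O(\lceil T/m\rceil\sqrt m)$ (Zinkevich, 2003). Each batch needs one triangular solve with $A$ and one with $A^\top$, and only $O(d)$ numbers are stored.

It remains to bound the precision. Round $u$ and the running gradient sum toward zero, with a sufficiently small error $1/\mathrm{poly}(T)$. This adds $O(1)$ to the sum of the one-step OGD inequalities. Play $(1-1/T)A^{-1}u$, rounded with error at most $1/(T\sqrt\kappa)$. This point is feasible because $\|A\|^2\le2\mu/D\le\kappa$, and it costs a further $O(1)$ regret. So $O(\log(d\kappa T))$ bits per number suffice. □

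*Proof of Corollary 4.1.* Theorem 4.1 of Levy and Krause gives regret $O((1+\mu D)GD\sqrt T)$ for OGD with FAstProj. Its proof uses only feasibility and (7), and it remains valid with upper bounds in place of $\mu$ and $D$.

Run that algorithm from $x_1=0$ with the given procedure, using the bounds $\mu\le\kappa_0/2$ and $D\le8$. This is a deterministic player with $2S$ bits and regret $O(\kappa_0\sqrt T)$.

Choose the constant $\kappa_0$, and then a constant horizon $T$, so that $N\ge1$ in our Theorem 4.1. For small $c'$, the memory $2S$ lies in the required range. Some interval then contains $\Omega(d^3/S)$ reads, and it contains at most $T=O(1)$ calls to the procedure. □

*Proof of Corollary 4.2.* Here $\nu\le\zeta/4$. Given $v$, put $u_0=v$. While $u_i\ne0$, call Probe on $u_i/\|u_i\|$ until it gives an answer $(\hat w_i,\hat z_i)$, and set

$$u_{i+1}=u_i-\|u_i\|\hat w_i.$$

Then $\|u_i\|\le\varepsilon^i$. Stop after $m=\lceil\log_2(2/\zeta)\rceil$ answers, or earlier if the residual is zero, and output $\sum_i\|u_i\|\hat z_i$. The distance from this output to $Lv$ is at most

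$$\nu\sum_i\|u_i\|+\varepsilon^m\le2\nu+\varepsilon^m\le\zeta.$$

When a game ends, undo the player's writes in $O(W)$ operations and start a new game with fresh randomness. Pad the last game with dummy inputs. Each game gives at most $N$ answers, and at least $N/2$ in conditional expectation. By optional stopping, the expected number of games needed for $qm$ answers is at most $2(qm+N)/N$. Each game costs $O(W+dT)$ operations. □

## 5 Conclusion

Against an adversary that sees the current move, optimal regret on highly curved ellipsoids forces a player to compute an approximate matrix–vector product every few rounds on average. With nearly linear memory, this makes the $d^2T$ cost of Levy and Krause unavoidable, up to logarithmic factors, for any method whose regret does not depend on the curvature.

We have not addressed whether the terms involving $\kappa$ in Theorem 4.1 are tight. We also do not know whether the factor $d^3/S$ is tight when the memory lies strictly between linear and quadratic.
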